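# The Nyquist Rate of Multi-Output Observable Neural ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Observable Neural ODEs (ObsNODEs) use a triangular normal form whose latent state is determined by a continuously observed outcome. Clinical outcomes are measured only at visits. We determine how far this observability guarantee extends to such records.

Consider a known model with $m\ge2$ blocks, at least two outcomes and Lipschitz constant $L\ge1$, measured exactly at visits in $[0,T]$. The critical gap $h_*$ between visits, below which the state of every such model is determined, satisfies
$$1/h_*\asymp L\sqrt m+m/T$$
with absolute constants. With $m\ge25$ and at least $m$ outcomes, the leading constant is exact:
$$L(\sqrt m-3)\le \pi/h_*\le L(\sqrt m+3)+15m/T .$$

For large $m$, the lower bound applies to every sufficiently sparse schedule, however irregular. For each such schedule we construct a Lipschitz model, with one outcome acting as a clock, and two patients whose records coincide under every treatment. Their treatment effects between visits are opposite.

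## 1 Introduction

A state-space model forecasts the effect of a treatment in two steps. It infers the patient's state from the record, and it propagates that state under the proposed treatment. Wendland, Freitag and Kschischo [1] base their causal identification argument on the first step. To secure it, they parameterize the dynamics in an observable normal form.

Their definition of observability uses the entire outcome path. Their data consist of irregular visits, and they extend their adjustment formula to discrete measurement times. This raises a quantitative question: how often must a patient be measured for observability to hold by construction?

For linear time-invariant models in this normal form, a rate proportional to $L$ suffices over long horizons, whatever the number $m$ of blocks (Remark 4.2). We show that nonlinear models with two or more outcomes need an additional factor $\sqrt m$, and never more.

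**Contributions.** (i) We prove a Bernstein inequality for the difference of two ObsNODE trajectories. It gives an explicit sufficient sampling rate and a stability estimate. (ii) For two or more outcomes and large $m$, we show that every schedule with at most $cm$ visits per interval of length $\sqrt m/L$ fails for some model. Here $c>0$ is an absolute constant. In that model, the sign of the treatment effect between visits is not identified. (iii) With at least $m\ge25$ outcomes, we match the leading constant of the sufficient rate.

## 2 Problem statement

The latent state consists of blocks $z^{(1)},\dots,z^{(m)}\in\mathbb R^d$ and follows the normal form used in [1]:
$$
\dot z^{(k)}_t=z^{(k+1)}_t+\phi^{(k)}\big(z^{(1)}_t,\dots,z^{(k)}_t,a_t\big),\qquad z^{(m+1)}:=0,\qquad y_t=z^{(1)}_t. \tag{1}
$$
Treatment paths $a$ are bounded and measurable. Let $\mathcal O(m,d,L)$ be the class of models (1) in which every $\phi^{(k)}$ is continuous and is $L$-Lipschitz in the state for the Euclidean norm. We assume $L\ge1$ throughout. A block is *active* if $\phi^{(k)}$ depends on the state.

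A *schedule* is a finite, possibly empty, set of visits $t_1<\dots<t_r$ in $[0,T]$. Put $t_0=0$ and $t_{r+1}=T$. The *gap* of the schedule is $\max_j(t_{j+1}-t_j)$.

A schedule *determines the state* of a model if $z_0\mapsto(y_{t_1},\dots,y_{t_r})$ is injective for every treatment path. Given the model, the record then determines the forecast under any future treatment. We seek
$$
h_*=\sup\{h:\text{every schedule of gap at most }h\text{ determines the state of every model in }\mathcal O(m,d,L)\}.
$$

## 3 Preliminaries

### 3.1 Differences of trajectories

Consider two solutions of (1) under the same treatment, and let $\delta_k$ be the difference of their $k$-th blocks. These functions are Lipschitz on $[0,T]$. Almost everywhere,
$$
\delta_k'=\delta_{k+1}+u_k,\qquad |u_k|^2\le L^2\sum_{j\le k}|\delta_j|^2,\qquad \delta_{m+1}=0, \tag{2}
$$
with $u_k=0$ for inactive blocks. If $\delta_1\equiv0$, then every $\delta_k$ vanishes by induction. This is observability from a continuous record.

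### 3.2 Chains

Our examples are built from solutions of (2).

**Definition 3.1.** For smooth $f,g:\mathbb R\to\mathbb R^d$, a *link* $f\to g$ of gain $G$ is an identity $f'-g=Af$, where $A$ is a smooth matrix function with $\|A(t)\|\le G$. A *chain* of length $K$ and gain $G$ is a sequence of such links
$$f_0\to f_1\to\dots\to f_{K-1}\to0 .$$

We use four elementary facts.

- A link is preserved if both ends are multiplied by the same constant or by the same orthogonal matrix.
- A chain can be lengthened by appending zeros.
- For $\lambda>0$, the functions $\lambda^kf_k(\lambda t)$ form a chain of gain $\lambda G$.
- If $f$ never vanishes and $|f'-g|\le G|f|$, then $A=(f'-g)f^\top/|f|^2$ gives a link of gain $G$.

## 4 Observable Neural ODEs under discrete measurements

**Theorem 4.1.** There is an absolute constant $c_1>0$ such that, for all $m\ge2$, $d\ge2$, $L\ge1$ and $T>0$,
$$
c_1\Big(L\sqrt m+\frac mT\Big)\le\frac\pi{h_*}\le L(\sqrt m+3)+\frac{15m}T .
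$$
If $d\ge m\ge25$, then also $\pi/h_*\ge L(\sqrt m-3)$.

**Remark 4.2.** In the norm $\sum_k2^{-k}|z^{(k)}|$, the vector field (1) is $(2+2L)$-Lipschitz. A linear time-invariant model in the class therefore has eigenvalues of modulus at most $4L$.

Regular sampling with step $h$ preserves linear observability unless two eigenvalues differ by a nonzero multiple of $2\pi i/h$ [2]. For these models, any $h<\pi/(4L)$ therefore suffices over a long horizon, and the factor $\sqrt m$ does not arise.

We prove the upper bound in Section 4.1 and the lower bounds in Section 4.2.

### 4.1 Reconstruction above the critical rate

Norms and inner products of functions are those of $L^2(0,T)$.

**Theorem 4.3.** Let $d\ge1$, and let a model in $\mathcal O(m,d,L)$ have at most $s\ge1$ active blocks. Put
$$
X=L(\sqrt s+3),\qquad \Omega=X+\frac{15m}T,\qquad \beta=2m+\frac{XT}\pi,\qquad w(t)=\sin^\beta\frac{\pi t}T .
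$$
The outcome difference $\delta_1$ of any two solutions under the same treatment satisfies
$$
\|(w\delta_1)'\|\le\Omega\,\|w\delta_1\|. \tag{3}
$$
If a schedule has gap $h<\pi/\Omega$, then
$$
\|w\delta_1\|\le\frac1{1-h\Omega/\pi}\Big(\sum_{j=1}^r\frac{t_{j+1}-t_{j-1}}2\,w(t_j)^2|\delta_1(t_j)|^2\Big)^{1/2}. \tag{4}
$$
In particular, the schedule determines the state.

The proof assigns a mean frequency to each block. An active block can lower the square of this frequency by only about $L^2$, and the frequency must fall to a small value before the blocks run out.

*Proof.* We may assume $\delta_1\not\equiv0$.

**Step 1: a weighted derivative and its adjoint.** Let $\gamma=\beta\pi/T$ and $\psi=-w'/w=-\gamma\cot(\pi t/T)$. Then $\beta\psi'=\psi^2+\gamma^2$. Define
$$Bv=v'+\psi v,\qquad B^*v=-v'+\psi v,$$
so that $B(w\delta)=w\delta'$.

For functions $v=w\delta$ with $\delta$ Lipschitz, integration by parts produces no boundary terms, because $\beta>2$. The two operators are therefore adjoint on such functions, and
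$$
\begin{aligned}
\|Bv\|^2+\gamma^2\|v\|^2&=\|v'\|^2+(\beta-1)\int_0^T\psi'|v|^2,\\
\|B^*v\|^2+\gamma^2\|v\|^2&=\|v'\|^2+(\beta+1)\int_0^T\psi'|v|^2 .
\end{aligned}
$$
Put $\kappa=(\beta+1)/(\beta-1)$. Since $\psi'\ge\gamma^2/\beta>0$, we obtain
$$
\|B^*v\|^2+\gamma^2\|v\|^2\le\kappa\big(\|Bv\|^2+\gamma^2\|v\|^2\big), \tag{5}
$$
$$
\|v'\|^2\le\|Bv\|^2+\frac{\gamma^2}\beta\|v\|^2. \tag{6}
$$

**Step 2: control of the earlier blocks.** Put $v_k=w\delta_k$ and $N_k=\|v_k\|$. When $N_k>0$, define
$$
q_k=\frac{\|Bv_k\|}{N_k},\qquad \ell_k=\frac{\|Bv_k-v_{k+1}\|}{N_k},\qquad R_k=\frac{N_1^2+\dots+N_k^2}{N_k^2}.
$$
By (2), $\ell_k^2\le L^2R_k$, and $\ell_k=0$ for inactive blocks. Let
$$R=1+s^{-1/2}\le2,\qquad Q=\sqrt2\,L(1+s^{1/4}).$$

Suppose that $N_k>0$, $R_k\le R$ and $q_k>Q$. Since $L\ge1$,
$$N_{k+1}\ge(q_k-\ell_k)N_k>\sqrt2\,s^{1/4}N_k .$$
Hence $k<m$, and $R_{k+1}=1+R_kN_k^2/N_{k+1}^2\le R$.

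Starting from $R_1=1$, we therefore reach a first index $K\le m$ with $q_K\le Q$. For all $k\le K$ we have $N_k>0$ and $R_k\le R$. It follows that
$$
q_K^2+\sum_{k<K}\ell_k^2\le4L^2(1+\sqrt s)+L^2(s+\sqrt s)\le X^2. \tag{7}
$$

**Step 3: the loss in one block.** For $k<K$ we have $q_k>\ell_k$. Expanding $\|Bv_k-v_{k+1}\|^2$ gives
$$
2\langle v_{k+1},Bv_k\rangle=N_{k+1}^2+(q_k^2-\ell_k^2)N_k^2\ge2N_kN_{k+1}\sqrt{q_k^2-\ell_k^2}.
$$
The left side is at most $2\|B^*v_{k+1}\|N_k$. Applying (5) yields
$$
q_k^2+\gamma^2\le\ell_k^2+\kappa\,(q_{k+1}^2+\gamma^2). \tag{8}
$$

**Step 4: summation.** Iterating (8) and using (7), we find
$$q_1^2+\gamma^2\le\kappa^{m-1}(X^2+\gamma^2).$$
Since $\beta\ge2m$,
$$\kappa^{m-1}\le e^{2(m-1)/(\beta-1)}\le e^{2m/\beta}\le1+4m/\beta .$$
Write $Y=\pi m/T$, so that $\gamma=X+2Y$ and $m/\beta=Y/\gamma$. By (6),
$$
\frac{\|v_1'\|^2}{N_1^2}\le\Big(1+\frac{4m}\beta\Big)X^2+\frac{(4m+1)\gamma^2}\beta\le X^2+9XY+10Y^2\le\Big(X+\frac92Y\Big)^2 .
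$$
This proves (3), because $9\pi/2<15$.

**Step 5: sampling.** Let $I$ be the piecewise linear interpolant of $v_1$ at $t_0,\dots,t_{r+1}$. On each interval, $v_1-I$ vanishes at both ends and $I'$ is the mean of $v_1'$. Wirtinger's inequality gives
$$
\|v_1-I\|\le\frac h\pi\|v_1'-I'\|\le\frac h\pi\|v_1'\|\le\frac{h\Omega}\pi\|v_1\| .
$$
By convexity and $v_1(0)=v_1(T)=0$, the sum in (4) is at least $\|I\|^2$. This proves (4). If the two records agree, then $\delta_1\equiv0$, and Section 3.1 shows that the states agree. ∎

### 4.2 Causal non-identifiability below the critical rate

Call a schedule *blind* for a model if there are two initial states whose outcomes, under every treatment path with values in $[0,1]$, are
$$
y^\pm_t=\pm\exp\Big(b\int_0^ta_\tau\,d\tau\Big)f_0(t)+Mt\,\mathbf e_d,\qquad 0\le t\le T. \tag{9}
$$
Here $b,M>0$ and $\mathbf e_d$ is the last coordinate vector. The function $f_0$ is smooth and vanishes at every visit, but on no interval.

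**Theorem 4.4.** Let $L\ge1$ and $T>0$.

(a) There are absolute constants $c>0$ and $m_0$ with the following property. If $m\ge m_0$ and $d\ge2$, every schedule with at most $cm$ visits in each interval of length $\sqrt m/L$ is blind for some model in $\mathcal O(m,d,L)$.

(b) If $d\ge m\ge25$ and $\pi/h\le L(\sqrt m-3)$, the schedule $h\mathbb Z\cap[0,T]$ is blind for some model in $\mathcal O(m,d,L)$.

**Remark 4.5.** Consider two cohorts, each started at one of the states in (9), with the same additive measurement noise. Their records have the same law under every regime that acts on the recorded history, including a randomized trial.

The effects of $a\equiv1$ relative to $a\equiv0$ are nevertheless $\pm(e^{bt}-1)f_0(t)$. Every estimator of this effect has expected error at least $(e^{bt}-1)|f_0(t)|$ in one of the cohorts. This holds for any cohort size, with known dynamics and no confounding.

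The first lemma reduces the theorem to the construction of chains.

**Lemma 4.6.** Suppose a chain in $\mathbb R^d$ has length at most $m$ and gain $G<L$. Suppose its first element $f_0$ has last coordinate zero, and vanishes at every visit but on no interval. Then the schedule is blind for a model in $\mathcal O(m,d,L)$. The entire map $(\phi^{(1)},\dots,\phi^{(m)})$ can be taken $L$-Lipschitz in the state.

*Proof.* Extend the chain to length $m$, with matrices $A_0,\dots,A_{m-1}$, and put $b=(L-G)/2$. Let $\Pi$ be the nearest-point projection onto the centered ball of radius
$$\rho=e^{bT}\max_{k,\ t\in[0,T]}|f_k(t)|.$$
Let $P$ set the last coordinate to zero, and let $\tau(z)$ be $z^{(1)}_d/M$ clipped to $[0,T]$. With $a$ clipped to $[0,1]$, define
$$
\begin{aligned}
\phi^{(1)}&=\big(A_0(\tau(z))+ba\,\mathrm{Id}\big)\,\Pi(Pz^{(1)})+M\mathbf e_d,\\
\phi^{(k)}&=\big(A_{k-1}(\tau(z))+ba\,\mathrm{Id}\big)\,\Pi(z^{(k)}),\qquad k\ge2 .
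\end{aligned}
$$
The entire map has Lipschitz constant at most
$$G+b+\frac{\sqrt m\,\rho}M\max_{k,\ t\in[0,T]}\|A_k'(t)\|,$$
which is below $L$ for large $M$.

Put $E_t=\exp(b\int_0^ta)$. The functions
$$z^{(1)}_t=\pm E_tf_0(t)+Mt\,\mathbf e_d,\qquad z^{(k)}_t=\pm E_tf_{k-1}(t)\quad(k\ge2)$$
solve (1), because along them $\tau=t$ and $\Pi$ acts as the identity. Their initial values do not depend on $a$. ∎

The next lemma is the source of the square root. It lowers a frequency from $j$ to $j-1$ in $O(j)$ links of bounded gain.

**Lemma 4.7.** For every integer $n\ge1$, there is a chain in $\mathbb R^2$ of gain $11$ and length at most $5n^2$ that starts at $(\sin nt,0)$.

*Proof.* **A correction formula.** Let $\nu\ge1$, $\theta_k=\nu t+k\pi/2$ and $x_k=\nu^k\sin\theta_k$, so that $x_k'=x_{k+1}$. Given smooth real functions $\zeta_0,\dots,\zeta_J$, put $e_k=\zeta_k'-\zeta_{k+1}$ for $k<J$, and $e_J=0$. Suppose that
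$$
e_0=0,\qquad |e_k|\le3\nu^k,\qquad |e_k'|\le6\nu^{k+1}. \tag{10}
$$
We modify $\zeta_k$ so that its residual is divisible by $x_k$. Set
$$\hat\zeta_k=\zeta_k-\nu^{-1}e_k\sin\theta_k\cos\theta_k .$$
This leaves $\zeta_0$ and $\zeta_J$ unchanged. Since $\sin\theta_{k+1}\cos\theta_{k+1}=-\sin\theta_k\cos\theta_k$,
$$
\hat\zeta_k'-\hat\zeta_{k+1}=\Big(2e_k\sin\theta_k-\frac{e_k'+e_{k+1}}\nu\cos\theta_k\Big)\sin\theta_k .
$$
The right side is $x_k$ times a smooth function bounded by $\sqrt{6^2+9^2}<11$. Thus the pairs $(x_k,\hat\zeta_k)$ connect $(x_0,\zeta_0)$ to $(x_J,\zeta_J)$ in $J$ links of gain $11$.

**Lowering the frequency by one.** Fix $j\ge2$ and put $J=4j$. We apply the formula twice, with
$$
\zeta_k=\sigma_k\nu^k\sin(\mu t+k\pi/2),\qquad e_k=(\sigma_k\mu-\sigma_{k+1}\nu)\,\nu^k\cos(\mu t+k\pi/2)\quad(k<J).
$$
The sequence $\sigma_k$ is affine on $1\le k\le J$, and the parameters are as follows.

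| Stage | $\nu$ | $\mu$ | $\sigma_0$ | $\sigma_1$ | $\sigma_J$ |
|---|---|---|---|---|---|
| Add frequency $j-1$ | $j$ | $j-1$ | $0$ | $0$ | $1$ |
| Remove frequency $j$ | $j-1$ | $j$ | $1$ | $j/(j-1)$ | $0$ |

In both stages $e_0=0$, $0\le\sigma_k\le2$ and $\mu\le2\nu$. For $1\le k<J$,
$$|\sigma_k\mu-\sigma_{k+1}\nu|\le\sigma_k+\nu|\sigma_k-\sigma_{k+1}|\le2+\frac{2j}{4j-1}\le3 .$$
Hence (10) holds.

Because $4$ divides $J$, the first stage connects $(\sin jt,0)$ to a multiple of $(\sin jt,\sin(j-1)t)$. The second stage, with the coordinates exchanged, connects this to a multiple of $(0,\sin(j-1)t)$.

**Completion.** Repeat for $j=n,\dots,2$, exchanging coordinates as needed. Finish with the links
$$(\sin t,0)\to(\cos t,\sin t)\to0,$$
which have gain $1$. The total length is $2+\sum_{j=2}^n8j=4n^2+4n-6\le5n^2$. ∎

To treat irregular visits, we subtract a slower function that agrees with the sine at every visit. The next lemma provides it and is proved in Appendix A.1.

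**Lemma 4.8.** There are absolute constants $c>0$ and $m_0$ such that the following holds for $m\ge m_0$. Put $n=\lfloor\sqrt{m/10}\rfloor$ and $p=4\lfloor m/8\rfloor$. Let $S\subset\mathbb R$ be finite, with at most $cm$ points in each interval of length $\sqrt m/12$. Then some smooth real function $g$ agrees with $\sin nt$ on $S$ and satisfies
$$\sup|g^{(k)}|\le n^{p-2}/6\qquad\text{for }k=p-2,\ p-1,\ p .$$

*Proof of Theorem 4.4.* For (a), let $\lambda=L/12$ and $S=\{\lambda t_1,\dots,\lambda t_r\}$. Take $n,p,g$ from Lemma 4.8 and put $F=\sin nt-g$. Define
$$
f_k=(F^{(k)},0)\quad(k\le p-2),\qquad f_{p-1}=(F^{(p-1)},F^{(p-2)}),\qquad f_p=n^p(\sin nt,0).
$$
The links up to $f_{p-2}$ have gain $0$. The next has gain $1$, since $f_{p-2}'-f_{p-1}=(0,-F^{(p-2)})$. For the last link,
$$
f_{p-1}'-f_p=(-g^{(p)},F^{(p-1)}),\qquad |f_{p-1}|\ge n^{p-2}-|g^{(p-1)}|-|g^{(p-2)}|\ge\tfrac23n^{p-2},
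$$
so it has gain $2$.

Continue from $f_p$ by Lemma 4.7. The resulting chain has gain $11$ and length at most $p+5n^2\le m$. Its first element vanishes on $S$. It vanishes on no interval, because $f_{p-1}$ never vanishes.

Rescale time by $\lambda$, which gives gain $11L/12$. Add zero coordinates if $d>2$, and apply Lemma 4.6.

Part (b) is proved in Appendix A.2. ∎

*Proof of Theorem 4.1.* The upper bound is Theorem 4.3 with $s=m$. The final assertion is Theorem 4.4(b).

For the remaining bound, enlarge $m_0$ so that $cm_0\ge2$. If $m\ge m_0$, put
$$h=\frac2{cm}\min\{T,\sqrt m/L\}.$$
A schedule whose visits are at least $h$ apart has at most $cm/2+1\le cm$ visits in any interval of length $\sqrt m/L$. Theorem 4.4(a), applied to $h\mathbb Z\cap[0,T]$, gives $h_*\le h$.

If $2\le m<m_0$, identify two coordinates with $\mathbb C$. On these coordinates take $\phi^{(2)}=iLz^{(2)}$, and set all other components of $\phi$ to zero. The outcomes $0$ and $e^{iLt}-1$ agree on $(2\pi/L)\mathbb Z$. The empty schedule also fails, so $h_*\le\min\{2\pi/L,T\}$. Decreasing $c_1$ covers these finitely many values of $m$. ∎

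**Remark 4.9.** The square root counts active blocks. If only the last block is active, Theorem 4.3 requires only $\pi/h>4L+15m/T$. Conversely, one can append inactive blocks, started at zero, to a counterexample with $s\ge2$ blocks. For $d\ge2$, a rate of order $L\sqrt s$ is therefore necessary for the class with $s$ active blocks.

## 5 Related Work

The triangular form originates with Gauthier and Bornard [3]. Hammouri and Farza [4] treat multi-output versions, and Bernard et al. [5] study the existence and Lipschitz regularity of the form. Its use for causal forecasting is due to [1].

That sufficiently fast sampling can preserve nonlinear observability is known. Ammar and Vivalda [6] prove this under compactness and infinitesimal observability assumptions. Deza et al. [7] and Karafyllis and Kravaris [8] construct sampled-data observers for triangular systems, with sufficient sampling periods that depend on the observer design. These are the closest antecedents of Theorem 4.3. To our knowledge, neither the sharp dependence on $m$ nor a matching obstruction for all reconstruction methods was known.

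For linear time-invariant systems, regular and irregular sampling are treated in [2] and [9]. Recent work studies estimation near singular sampling times [10] and neural controlled differential equations with a sparsely observed driving path [11]. These questions differ from the class-wide threshold considered here.

Several proof ideas have classical sources. Inequality (8) is an analogue, in the block index, of the Dirichlet-quotient estimates used for backward uniqueness [12, 13]. The passage from a Bernstein inequality to irregular sampling through Wirtinger's inequality follows Gröchenig [14]. Transferring a solution between neighboring frequencies with bounded coefficients is the idea behind unique-continuation counterexamples such as Meshkov's [15]. The cutoffs in Appendix A.1 are the standard iterated convolutions of [16, Chapter 1].

## 6 Conclusion and Limitations

For ObsNODEs with at least two blocks and two outcomes, observability by construction extends to discrete records down to a sampling rate of order $L\sqrt m+m/T$, and no further. For large $m$, a sufficiently sparse schedule can miss even the sign of a treatment effect between visits.

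The positive result concerns the state of a given model. It does not identify an unknown vector field or remove hidden confounding. Its stability estimate carries a weight that vanishes at both ends of the observation window.

The negative results are worst-case statements, and the model depends on the schedule. The examples are explicit Lipschitz vector fields, which we do not realize exactly as finite networks. They use a clock outcome with a large slope $M$, which is unnecessary if time is supplied as an input. The factor $\sqrt m$ matters for long chains, whereas the experiments in [1] use $m\le3$.

We leave two questions open. The first is the critical rate for a single outcome. The second is whether, for a large absolute constant $C$, any $Cm$ visits in an interval of length $\sqrt m/L$ determine the state, however they are clustered.

## References

1. J. Wendland, N. Freitag, M. Kschischo. Observable Neural ODEs for identifiable causal forecasting in continuous time. arXiv:2604.26070, 2026.
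2. R. E. Kalman, Y. C. Ho, K. S. Narendra. Controllability of linear dynamical systems. *Contributions to Differential Equations* 1, 1963.
3. J.-P. Gauthier, G. Bornard. Observability for any $u(t)$ of a class of nonlinear systems. *IEEE Trans. Automat. Control* 26, 1981.
4. H. Hammouri, M. Farza. Nonlinear observers for locally uniformly observable systems. *ESAIM: COCV* 9, 2003.
5. P. Bernard, L. Praly, V. Andrieu, H. Hammouri. On the triangular canonical form for uniformly observable controlled systems. *Automatica* 85, 2017.
6. S. Ammar, J.-C. Vivalda. On the preservation of observability under sampling. *Systems Control Lett.* 52, 2004.
7. F. Deza, E. Busvelle, J.-P. Gauthier, D. Rakotopara. High gain estimation for nonlinear systems. *Systems Control Lett.* 18, 1992.
8. I. Karafyllis, C. Kravaris. From continuous-time design to sampled-data design of nonlinear observers. arXiv:0801.4824, 2008.
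9. L. Y. Wang, C. Li, G. Yin, L. Guo, C.-Z. Xu. State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. *IEEE Trans. Automat. Control* 56, 2011.
10. J. Baranowski. Singular sampling in nonlinear observability: higher-order minimax laws and timing crossovers. arXiv:2610.15906, 2026.
11. R. Gusev, E. Romanenkova, A. Zaytsev. The information limits of neural controlled differential equations under sparse observations. arXiv:2611.03887, 2026.
12. S. Agmon, L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.* 20, 1967.
13. C. Bardos, L. Tartar. Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines. *Arch. Rational Mech. Anal.* 50, 1973.
14. K. Gröchenig. Reconstruction algorithms in irregular sampling. *Math. Comp.* 59, 1992.
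15. V. Z. Meshkov. On the possible rate of decay at infinity of solutions of second order partial differential equations. *Math. USSR Sbornik* 72, 1992.
16. L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

## A Technical Appendix

### A.1 Proof of Lemma 4.8

Put $\ell=20p/n$. For large $m$ we have $p\asymp m$ and $\ell\asymp\sqrt m$, with absolute constants. Each interval
$$I_j=[(j-1)\ell,(j+1)\ell],\qquad j\in\mathbb Z,$$
therefore contains at most $Ccp$ points of $S$, where $C$ is absolute. Fix $c$ so small that $120^{Cc}e^{1/2}\le2$.

**Cutoffs.** Convolve $p$ centered uniform densities, each on an interval of length $\ell/(2p)$, with a smooth probability density supported in $[-\ell/4,\ell/4]$. The result $\varrho$ is supported in $[-\ell/2,\ell/2]$. Placing each derivative on a different uniform factor gives
$$\|\varrho^{(k)}\|_{L^1}\le(4p/\ell)^k\qquad(k\le p).$$

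Let $\chi_j=\varrho*\mathbf 1_{[(j-1/2)\ell,(j+1/2)\ell)}$. These functions sum to one. Each $\chi_j$ is supported in $I_j$ and satisfies $|\chi_j^{(k)}|\le(4p/\ell)^k$ for $k\le p$.

**Local interpolants.** Let $P_j$ be the Lagrange interpolant of $\sin nt$ on $S\cap I_j$, or zero if this set is empty. Divided differences of $\sin nt$ of order $k$ are bounded by $n^k/k!$. For complex $z$ with $|z-j\ell|\le2\ell$, Newton's formula gives
$$
|P_j(z)|\le\sum_{0\le k\le Ccp}\frac{(3n\ell)^k}{k!}=\sum_{0\le k\le Ccp}120^k\frac{(p/2)^k}{k!}\le120^{Ccp}e^{p/2}\le2^p .
$$
Cauchy's estimate then gives $|P_j^{(k)}|\le2^pk!/\ell^k\le2^p(p/\ell)^k$ on $I_j$, for $k\le p$.

**Gluing.** The function $g=\sum_j\chi_jP_j$ agrees with $\sin nt$ on $S$. At most two terms contribute at any point, so the Leibniz rule yields
$$|g^{(k)}|\le2^{p+1}(5p/\ell)^k=2^{p+1}(n/4)^k\qquad(k\le p).$$
For $p-2\le k\le p$, this is at most $32n^22^{-p}\,n^{p-2}$. For large $m$, it is therefore at most $n^{p-2}/6$. ∎

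### A.2 Proof of Theorem 4.4(b)

Put $n=\lfloor(\sqrt m-2)^2\rfloor\ge9$ and $\omega=\sqrt n$.

**A chain with the optimal loss per block.** Gauss–Laguerre quadrature with $D=\lceil(n+3)/2\rceil$ nodes provides numbers $\xi_j>0$ and $\rho_j>0$ such that
$$\sum_{j=1}^D\rho_j\xi_j^k=k!\qquad(0\le k\le n+2).$$
Define
$$V_k(t)=\Big(\sqrt{\rho_j}\,\big(i\sqrt{\xi_j}\big)^ke^{i\sqrt{\xi_j}\,t}\Big)_{j\le D}\in\mathbb C^D=\mathbb R^{2D}.$$
Then $V_k'=V_{k+1}$, and $|V_k|^2=k!$ for $k\le n+2$. For $1\le k\le n$,
$$
|V_k'+kV_{k-1}|^2=\sum_j\rho_j\xi_j^{k-1}(\xi_j-k)^2=(k+1)!-2k\cdot k!+k^2(k-1)!=|V_k|^2 .
$$
Thus $V_k\to-kV_{k-1}$ is a link of gain $1$. So is $V_0\to0$. This gives a chain of gain $1$ and length $n+1$ starting at $V:=V_n$.

**Concentration near frequency $\omega$.** Put $W=V'-i\omega V$. For $\xi>0$,
$$(\sqrt\xi-\sqrt n)^2\le\frac{(\xi-n)^2}{\xi+n}\le\frac{(\xi-n)^2}4\Big(\frac1\xi+\frac1n\Big).$$
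The moment identities therefore give
$$
\frac{|W|^2}{|V|^2}\le\frac14\Big(1+\frac{n+2}n\Big)\le\frac9{16}. \tag{11}
$$

**Creating the zeros.** Let $J=\lceil4\omega\rceil$, $\eta=\omega/J\le1/4$ and $\alpha=2\omega-\eta$. For $0\le k\le J$, put
$$
F_k(t)=(i\omega)^k\Big[1-(-1)^k\Big(1-\frac kJ\Big)e^{-i\alpha t}\Big],\qquad f_k=F_kV .
$$
For $k<J$, direct differentiation gives
$$
f_k'-f_{k+1}=F_kW+i\eta\,\frac kJ\,(-i\omega)^ke^{-i\alpha t}\,V .
$$

For $k\ge1$ we have $|F_k|\ge\omega^kk/J>0$. By (11), the residual is at most $(\tfrac34+\tfrac14)|f_k|$ in norm. For $k=0$, the residual equals $Af_0$ with $A=WV^*/|V|^2$, a smooth matrix of norm at most $3/4$. All these links therefore have gain $1$.

Since $f_J=(i\omega)^JV$, we can append the chain starting at $V$. The total length is
$$J+n+1\le(\sqrt n+2)^2\le m .$$

**Rescaling.** The first element $f_0=(1-e^{-i\alpha t})V$ vanishes exactly on $(2\pi/\alpha)\mathbb Z$. Since $\sqrt{u^2-1}\ge u-1/5$ for $u\ge3$,
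$$\frac\alpha2\ge\sqrt m-2-\frac15-\frac18>\sqrt m-3 .$$
Hence $\lambda=2\pi/(\alpha h)<L$. Rescaling time by $\lambda$ gives a chain of gain less than $L$ whose first element vanishes exactly on $h\mathbb Z$.

Finally, $2D\le n+4<m\le d$. We can therefore embed the chain in $\mathbb R^d$ with last coordinate zero, and Lemma 4.6 completes the proof. ∎
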